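# A short proof for online load balancing with general reassignment cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive online, never depart, and have to be assigned to machines so that the maximum load is small. A job may be moved at any time, at a job-dependent cost. For restricted assignment, Berndt, Eberle, and Megow (Oper. Res. Lett. 2022) gave a randomized $\mathcal O(\log\log mn)$-competitive algorithm with constant amortized reassignment cost. We give a short and elementary proof of a stronger statement. Even on unrelated machines, a deterministic algorithm is 13-competitive and pays at most 5 times the cost of assigning every job once. The ratio drops to $2+\varepsilon$ if the factor 5 is replaced by a constant depending on $\varepsilon$.

*Keywords:* Online load balancing, Reassignment cost, Recourse, Unrelated machines, Competitive analysis

## 1. Introduction

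An online algorithm makes its decisions before the input is complete, and strong lower bounds often rest on the fact that these decisions are final. Semi-online models allow decisions to be revised and charge for each revision. The *recourse model* counts the objects that are moved, and the *migration model* measures their size. Both are special cases of the model in which every object comes with its own cost.

We study this general model for *load balancing on unrelated machines*. There are $m$ machines, and jobs $1,\dots,n$ arrive one at a time. In *round* $t$, job $t$ reveals its processing times $p_{i,t}\in(0,\infty]$, at least one of which is finite, and its *assignment cost* $c_t\ge 0$. (A job with processing time zero on some machine can be left there forever, so we ignore such jobs.) At the end of the round, each job in $[t]=\{1,\dots,t\}$ must be on a machine. The *load* of machine $i$ is the sum of $p_{i,j}$ over its jobs $j$, and the *makespan* is the largest load. The case $p_{i,j}\in\{p_j,\infty\}$ is called *restricted assignment*.

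Every assignment or reassignment of job $j$ costs $c_j$. Let $C_t=\sum_{j\le t}c_j$, and let $C^\star_{\max}(t)$ be the optimal makespan for the jobs in $[t]$. An algorithm is *$\alpha$-competitive with reassignment factor $\beta$* if, after every round $t$, its makespan is at most $\alpha C^\star_{\max}(t)$ and it has paid at most $\beta C_t$ in total.

Berndt, Eberle, and Megow [5, Theorem 3] proved that restricted assignment admits a randomized algorithm with $\alpha\in\mathcal O(\log\log mn)$ and $\beta\in\mathcal O(1)$, both in expectation. We obtain their theorem from a much shorter argument, which gives $\alpha=13$ and $\beta=5$ deterministically and on unrelated machines.

### 1.1. Related work

Without reassignments, the best competitive ratio is $\Theta(\log m)$. The upper bound is due to Aspnes et al. [2], and the lower bound of Azar, Naor, and Rom [4] already holds for restricted assignment.

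General assignment costs go back to Westbrook [13]. Andrews, Goemans, and Zhang [1] achieve constant $\alpha$ and $\beta$ on identical and on related machines, even if jobs depart. For identical machines in the migration model, Sanders, Sivadasan, and Skutella [12] achieve ratio $1+\varepsilon$ with a migration factor that depends only on $\varepsilon$.

In the recourse model, Awerbuch et al. [3] obtain logarithmic $\alpha$ and $\beta$ on unrelated machines. Gupta, Kumar, and Stein [9] obtain $\alpha\in\mathcal O(\log\log mn)$ and constant $\beta$ for restricted assignment, which is the result that [5] extends to general costs. The strongest bounds we know of for unrelated machines are those of Krishnaswamy, Li, and Suriyanarayana [10], stated for unit costs. They give a deterministic $(2+\varepsilon)$-competitive algorithm with $\beta\in\mathcal O_\varepsilon(\log n)$ and a randomized $\mathcal O(\log\log n/\log\log\log n)$-competitive algorithm with constant $\beta$.

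### 1.2. The approach by flows and rounding

The proofs in [5,9,10] have two layers. The first maintains a fractional assignment by augmenting along cheapest paths in a flow network, which in [10] is a network with gains. Its analysis shows that certain distances in the residual network never decrease and then bounds them by duality.

The second layer rounds the fractional assignment while it changes. In [5], small jobs are rounded at random, with consecutive rounds coupled by a transportation problem. A concentration bound and a restart rule control their load. Big jobs are split into $\mathcal O(\log\log mn)$ size classes, and further rules deal with jobs that switch between big and small. The rounding procedures in [10] are different, but they too are the source of the non-constant factors.

### 1.3. Our framework and our contribution

We move whole jobs only, so there is no flow and nothing to round. Each machine has a price per unit of load, and a job goes where it is cheapest. A full machine raises its price, and a job is evicted when the increase has cost it $c_j$. The analysis consists of two inequalities: the sum of the prices bounds the cost of the evictions, and $C_t$ bounds the sum of the prices. The proof of the main result, Theorem 2, uses no external result.

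The ingredients have well-known origins. On a single machine, the eviction rule is essentially the caching rule Landlord of Young [14], found independently as GreedyDual-Size by Cao and Irani [7]. Ascending prices with displaced bidders come from the auction algorithm of Bertsekas [6]. Weighting processing times by machine prices and doubling a makespan estimate are standard in online load balancing [2]. Lemma 2 is a direct form of the duality argument in [9] and [10, Lemma 2.11]. Our contribution is the observation that this combination controls an integral assignment directly.

As far as we know, constant $\alpha$ together with constant $\beta$ was open even for restricted assignment with unit costs. The question is raised in [5, Section 3].

## 2. Online load balancing

We first solve the problem for positive costs and a known upper bound on the optimal makespan. Then we remove both assumptions, which proves the main result. The last subsection, which the main result does not need, improves the ratio to $2+\varepsilon$.

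### 2.1. A known bound on the makespan

**Theorem 1.** *Let $T>0$ and $\varepsilon>0$. There is a deterministic online algorithm $\mathcal A_T$ with the following property. If the jobs in $[t]$ have positive costs and admit a schedule of makespan at most $T$, then after round $t$ the algorithm has makespan less than $(2+\varepsilon)T$ and has paid at most $(2+3/\varepsilon)C_t$.*

The algorithm keeps a *price* $y_i$ for each machine $i$, initially zero, and a *limit* $h_j$ for each assigned job $j$. We write $\ell_i$ for the current load of machine $i$. Unassigned jobs wait in a *pool*, and a round begins by adding the new job to it. As long as the pool is not empty, the algorithm removes any job $j$ from it and performs two steps.

1. **Placement.** Among the machines with $p_{i,j}\le T$, choose a machine $i$ that minimizes $p_{i,j}\,y_i$. Assign $j$ to $i$ and set $h_j:=y_i+c_j/p_{i,j}$.
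2. **Eviction.** Let $k$ be a job on $i$ with the smallest limit. If $\ell_i-p_{i,k}\ge(1+\varepsilon)T$, then set $y_i:=h_k$, move $k$ from $i$ to the pool, and repeat Step 2.

The algorithm pays $c_j$ for each placement of $j$. For the analysis, fix a round $t$ and a schedule $\sigma:[t]\to[m]$ of makespan at most $T$. Since $p_{\sigma(j),j}\le T$, machine $\sigma(j)$ is always a candidate in Step 1. The three lemmas below hold after every single placement or eviction up to and including round $t$.

**Lemma 1.** *Every machine $i$ has the following properties.*

1. *The price $y_i$ never decreases, and $y_i\le h_j$ for all jobs $j$ on $i$.*
2. *If $y_i>0$, then $\ell_i\ge(1+\varepsilon)T$.*
3. *We have $\ell_i<(2+\varepsilon)T$ whenever Step 2 has ended, and $\ell_i<(3+\varepsilon)T$ at all times.*

**Proof.** *Ad 1.* A job is placed with a limit above the current price, and the price is only ever reset to the smallest limit on the machine.

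*Ad 2.* The price changes and the load decreases only in an eviction, and an eviction leaves a load of at least $(1+\varepsilon)T$.

*Ad 3.* Step 2 ends with $\ell_i<(1+\varepsilon)T+p_{i,k}\le(2+\varepsilon)T$. The next placement on $i$ adds at most $T$. □

A machine with a positive price thus carries more load than it does in $\sigma$, although every job has chosen a cheapest machine. This keeps the prices low.

**Lemma 2.** *The prices satisfy $\varepsilon T\sum_i y_i\le C_t$.*

**Proof.** Let $j$ be a job that is currently on machine $i$, and let $y'$ be the price vector at the time it was last placed. Then
$$
p_{i,j}\,y_i\;\le\;p_{i,j}\,h_j\;=\;c_j+p_{i,j}\,y'_i\;\le\;c_j+p_{\sigma(j),j}\,y'_{\sigma(j)}\;\le\;c_j+p_{\sigma(j),j}\,y_{\sigma(j)} .
$$
The middle inequality is the choice made in Step 1, and the other two are Property 1. We sum over all currently assigned jobs. By Property 2, and since $\sigma$ has makespan at most $T$,
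$$
(1+\varepsilon)T\sum_i y_i\;\le\;\sum_i \ell_i\,y_i\;\le\;C_t+\sum_{j\in[t]}p_{\sigma(j),j}\,y_{\sigma(j)}\;\le\;C_t+T\sum_i y_i . \qquad\square
$$

**Lemma 3.** *The total cost of all placements so far is at most $C_t+(3+\varepsilon)T\sum_i y_i$.*

**Proof.** Whenever $y_i$ rises by $\Delta$, charge $p_{i,j}\Delta$ to each job $j$ on $i$, including the job being evicted. By Property 3, the charges on machine $i$ total at most $(3+\varepsilon)Ty_i$.

Suppose that job $j$ is placed on $i$ at price $y'_i$ and later evicted. During this stay the price rises from $y'_i$ to $h_j$, so $j$ is charged exactly $p_{i,j}(h_j-y'_i)=c_j$. Hence the charges pay for all placements that were undone by an eviction. Every job has at most one other placement, and these cost at most $C_t$ together. □

**Proof of Theorem 1.** By Lemmas 2 and 3, the cost of the placements up to any moment of round $t$ is at most
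$$
C_t+\frac{3+\varepsilon}{\varepsilon}\,C_t=\Big(2+\frac3\varepsilon\Big)C_t .
$$
Each placement costs at least $\min_{j\le t}c_j>0$, so there are only finitely many placements and evictions. Therefore each round ends, and it does so with an empty pool. Property 3 gives the bound on the makespan. □

### 2.2. The final algorithm

**Theorem 2.** *For online load balancing on unrelated machines with arbitrary non-negative assignment costs, there is a deterministic 13-competitive algorithm with reassignment factor 5. It needs no advance knowledge of $n$ or of the optimal makespan.*

**Proof.** Let $T_t$ be the smallest number of the form $2^r$, $r\in\mathbb Z$, with $T_t\ge C^\star_{\max}(t)$. This sequence is non-decreasing, and $T_t<2C^\star_{\max}(t)$. For each value $T$ that it takes, we run a separate copy of $\mathcal A_T$ with $\varepsilon=1$, which sees only its own jobs, loads and prices. If $c_t>0$, then job $t$ is given to the copy $\mathcal A_{T_t}$ and stays with it.

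The jobs given to $\mathcal A_T$ always admit a schedule of makespan at most $T$, so Theorem 1 applies to each copy. After round $t$, the copies have paid at most $5C_t$ in total, and together they load each machine by at most
$$
3\Big(T_t+\frac{T_t}{2}+\frac{T_t}{4}+\dots\Big)=6T_t<12\,C^\star_{\max}(t).
$$
Jobs of cost zero move for free, so we keep them in an optimal schedule of their own. This adds at most $C^\star_{\max}(t)$ to each load. □

Restricted assignment is a special case of unrelated machines, and the bounds hold after every round with certainty. Thus Theorem 2 contains [5, Theorem 3].

**Remark (running time).** Neither Theorem 2 nor [5, Theorem 3] makes a claim about running time. Two changes make our algorithm polynomial, with ratio 26 and reassignment factor 10.

First, use the polynomial-time 2-approximation for makespan on unrelated machines of Lenstra, Shmoys, and Tardos [11] in place of optimal schedules, and define $T_t$ from the largest makespan it has returned for the prefixes $[1],\dots,[t]$. This doubles the ratio.

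Second, number jobs and rounds within each copy, and let a placement of $j$ in round $t$ use the cost $c_j+C_t/(j(j+1))$. These costs do not decrease over time and sum to at most $2C_t$, so Lemmas 2 and 3 hold for them with $2C_t$ in place of $C_t$. Each placement in round $t$ now costs at least $C_t/(t(t+1))$, so the round has at most $10\,t(t+1)$ placements.

### 2.3. A ratio close to two

Following an idea in [10, Section 3], we refine the doubling by rescheduling the recent jobs whenever the estimate grows.

**Corollary 1.** *For $0<\varepsilon\le1$, the problem of Theorem 2 admits a deterministic $(2+\varepsilon)$-competitive algorithm with reassignment factor $\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))$.*

**Proof.** We may assume that all costs are positive. Indeed, as long as all costs are zero, we keep an optimal schedule for free. When the first positive cost $c$ appears, we start the algorithm on the jobs seen so far and replace every zero cost $c_j$, past or future, by $2^{-j}c$. This at most doubles $C_t$.

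Let $\delta=\varepsilon/30$, and let $T_t$ be the smallest integer power of $1+\delta$ that is at least $C^\star_{\max}(t)$. Call a job $j\le t$ *old* in round $t$ if $T_j\le\delta T_t$, and *young* otherwise. The old jobs form a growing prefix of the input, and their optimal makespan is at most $\delta T_t$. As jobs become old, we pass them to the algorithm of Theorem 2. They cause a load of at most $13\delta T_t$ and a cost of at most $5C_t$.

The young jobs are scheduled by $\mathcal A_{T_t}$ with parameter $\delta$. Whenever $T_t$ changes, we discard this run and start a new one on the jobs that are now young. Jobs become old only at these moments, so no run loses a job. Each job takes part in at most $\lceil\log_{1+\delta}(1/\delta)\rceil$ runs. By Theorem 1, the overall reassignment factor is at most $5+(2+3/\delta)\lceil\log_{1+\delta}(1/\delta)\rceil$, and the makespan is at most
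$$
(2+14\delta)T_t\le(2+14\delta)(1+\delta)\,C^\star_{\max}(t)\le(2+\varepsilon)\,C^\star_{\max}(t). \qquad\square
$$

## 3. Concluding remarks

The proof treats recourse, migration and general costs alike, and restricted assignment is no easier for it than unrelated machines. The reason is that the cost $c_j$ enters the algorithm only as the price increase that job $j$ tolerates before it moves.

A deterministic algorithm with constant reassignment factor cannot have a ratio below 2. With unit jobs and optimal makespan 1, it would have to maintain a matching of all jobs, and Grove et al. [8] show that this can require $\Omega(\log n)$ reassignments per job. We do not know the best dependence on $\varepsilon$ in Corollary 1. Finally, our bounds are amortized and rely on jobs never departing, since a departure could leave a machine with a high price and little load.
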